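# The limits of fixed-order greedy algorithms for capacitated facility location

Claude

*Autonomous unpublished manuscript*

**Abstract.** The 2-approximation algorithm of Cheung and Williamson for single-demand facility location sorts the facilities once and scans them while holding two partial solutions. We determine how far this method can go. A fixed-order algorithm of width $w$ chooses its sorting rule before seeing the facilities and holds at most $w$ partial solutions, whose decisions are irrevocable. For a single demand, no deterministic such algorithm of width $k+1$ has ratio below $\frac{k+1}{k}$, so the factor 2 is optimal at width two. For metric capacitated facility location with $m$ demands, every deterministic such algorithm has ratio $\Omega(\sqrt{m/\log w})$. If the width may be divided among many orders, or randomization is allowed, the bound is $\Omega(\log(m/\log w))$. Both bounds are unconditional. They are tight for polynomially bounded integer data whenever $\log w$ lies between a constant multiple of $\log^2 m$ and $m/2$.

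*Keywords:* Facility location; Greedy algorithm; Priority algorithm; Lower bound

## 1. Introduction

The capacitated facility location problem has a set $V$ of $m$ clients, with demands $D_j$, and a set $F$ of facilities. Facility $i$ costs $f_i\ge 0$ to open, can supply up to $u_i>0$ units, and ships to client $j$ at cost $c_{ij}\geq 0$ per unit. A demand may be split among facilities. The cost of a set $S\subseteq F$ is its total opening cost plus the least cost of meeting all demands from it, and is infinite if $S$ has too little capacity. We seek a set of minimum cost, and write OPT for this cost. The problem is *metric* if the clients are distinct points of a metric space with distance $d$, the facilities lie in the same space, and $c_{ij}=d(i,j)$. The case $m=1$ is the single-demand facility location (SDFL) problem.

The SDFL problem has a fully polynomial-time approximation scheme, due to Van Hoesel and Wagelmans [15], and a primal–dual 2-approximation algorithm, due to Carnes and Shmoys [8]. Paul and Williamson [14] extend the scheme to many clients with Monge costs. Cheung and Williamson [9] adapt the min-knapsack algorithm of Gens and Levner [11] to obtain a greedy 2-approximation algorithm that sorts the facilities only once; see also Görtz and Klose [12]. By guessing $k-1$ facilities and rerunning it, they reach the ratio $\frac{k+1}{k}$. For the metric problem with many clients and no capacities, the 3-approximation algorithm of Mettu and Plaxton [13] also sorts once. With both capacities and many clients, constant ratios are known through local search [4] and linear programming [2]. It is natural to ask whether the two greedy algorithms have a common generalization.

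Borodin et al. [6] introduced priority algorithms to make such questions precise. Angelopoulos and Borodin [3] prove lower bounds in that model for uncapacitated facility location; in the metric case these are necessarily constants. A priority algorithm holds only one solution, so the model excludes the algorithm of [9]. We therefore use the fixed-order version of the priority branching trees of Alekhnovich et al. [1], which may hold $w$ solutions. They show that approximating the knapsack problem within $1-\epsilon$ takes width $(1/\epsilon)^{\Omega(1)}$, even with adaptive orders. We know of no earlier bounds in this model for metric capacitated facility location.

In this note, we first show that the algorithm of [9] has the best possible ratio among deterministic fixed-order algorithms of width two. With two clients and arbitrary shipping costs, no such algorithm of any constant width has a bounded ratio. Our main result is that, for the metric problem, the best ratio at width $w$ is

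$$\Theta\Big(\sqrt{m/\log w}\Big)\ \text{ with one deterministic order,}\qquad \Theta\big(\log (m/\log w)\big)\ \text{ with many orders or a random one.}$$

The lower bounds hold for every $w\geq 2$ and place no limit on computation. In particular, a constant ratio requires $2^{\Omega(m)}$ partial solutions, although two suffice for a single client and one suffices without capacities. The upper bounds assume integer data at most $U$ and $C_0(\log^2m+\log\log U)\le\log w\le m/2$, for an absolute constant $C_0$. Our lower bounds do not cover algorithms that adapt the order to the facilities already seen, as primal–dual algorithms do, or that later close an open facility.

Cutting an order and exhibiting many independent pairs across the cut is a standard technique for ordered decision diagrams [16]. The counting that follows it resembles arguments in advice complexity [7]. Our algorithms combine the greedy rule of [9] with budget-indexed tables as in [15] and the random partitions of Fakcharoenphol et al. [10].

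## 2. Fixed-order algorithms for one and two demands

We first recall the algorithm of [9]. It scans the facilities by nondecreasing $f_i/u_i+c_{i1}$. A facility is small if it and the earlier small facilities together fall short of the demand. Any other facility is big, and forms a candidate solution with the earlier small ones. The cheapest candidate is returned. Thus the algorithm needs to hold only the set of small facilities and the best candidate so far.

**Definition 1.** A *pass of width $w$* is given the clients, their demands and, in the metric case, the metric space. Without seeing $F$, it fixes a total order on all possible facilities, each described by a name, an opening cost, a capacity, and its shipping costs or location. The members of $F$ are then revealed in this order. After the $t$th facility, the pass holds a list $\mathcal C_t$ of at most $w$ sets, determined by the first $t$ facilities. Here $\mathcal C_0=\{\emptyset\}$, and each member of $\mathcal C_t$ is a member of $\mathcal C_{t-1}$ with or without the $t$th facility.

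A *fixed-order algorithm* consists of one pass. A *multi-order algorithm of width $w$* consists of separate passes whose widths sum to at most $w$. Either one returns the cheapest set in its final lists. Algorithms are deterministic unless stated otherwise. A randomized algorithm is a distribution over deterministic ones, and is judged by its expected cost.

All our lower bounds use the following observation. If several instances agree up to some position in the order, then the pass holds the same list at that position. Its outputs on these instances therefore have at most $w$ different restrictions to the facilities before that position.

In this section, a *type* is a description without the name, its *density* is $f/u$, and a facility is *free* if $f=0$. Apart from free facilities, each theorem below uses at most $N$ copies of each of $\tau$ types, where $N$ and the types can be specified before the order is known.

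We may assume that the copies of different types do not interleave. To see this, take $N\tau$ names for each type and sweep through the order. When some type has accumulated $N$ copies, keep these, discard its other copies and all other copies passed since the previous selection, and continue. Each remaining type loses fewer than $N$ copies per round. Hence we may speak of one type preceding another.

Consider a fixed-order algorithm of width $w$ and ratio $\alpha$, and put $\beta=\lceil5\alpha\rceil$ and $K=\beta^w$. We show that it must sort roughly by density.

**Lemma 2.** *Let $P$ and $Q$ be types that ship to client 1 at no cost and have capacities less than $D_1/K$. If the density of $P$ is positive and at least $K$ times that of $Q$, then $Q$ precedes $P$.*

**Proof.** Suppose that $P$ precedes $Q$. Let $\rho$ be the density of $P$, let $v=\max(u_P,u_Q)$, and let $R=Kv$. For $t=0,\dots,w$, instance $I_t$ has a free facility, with no shipping costs, whose capacity is the total demand minus $R$. It also has $\lceil R/u_P\rceil$ copies of $P$ and $\lfloor (R-\beta^tv)/u_Q\rfloor$ copies of $Q$.

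The free facility and the copies of $Q$ leave between $\beta^tv$ and $\beta^tv+v$ units uncovered. Copies of $P$ can supply these to client 1 at cost at most $3\rho\beta^tv$. The copies of $Q$ cost at most $R\rho/K=\rho v$, so $\mathrm{OPT}\le4\rho\beta^tv$.

The copies of $P$ in the output must therefore have total capacity in $[\beta^tv,4\alpha\beta^tv]$. These $w+1$ intervals are disjoint, while the instances agree through the last copy of $P$. This is a contradiction. □

**Theorem 3.** *For every integer $k\geq1$, a fixed-order algorithm of width $k+1$ for the SDFL problem has ratio at least $\frac{k+1}{k}$, even if all shipping costs are zero.*

**Proof.** Suppose that $\alpha(1+\delta)k<k+1$ for some $\delta\in(0,1)$. We write types as $(f,u)$ and take $D_1>2K^2(k+1)$. Choose $L$ with $(1+\delta)^L\ge2K$, and let $\eta=\min(\delta/K,1/L)$. Define $P_\ell=((1+\delta)^\ell,1+\ell\eta)$ for $0\le\ell\le L$.

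By Lemma 2, $P_0$ precedes $P_L$. Hence some $P=P_\ell=(f,u)$ precedes $Q=P_{\ell+1}=((1+\delta)f,u+\eta)$. The lemma also shows that $B=((k+1)f,2K(k+1))$ precedes $P$, and that $P$ precedes $E=(\delta f,\eta)$.

Let $R=k(u+\eta)$. Instance $I_*$ consists of a free facility of capacity $D_1-R$, one copy of $B$, and $k$ copies of $P$. Its output must contain $B$. For $0\le t\le k$, form $I_t$ by adding $k-t$ copies of $Q$ and $t$ copies of $E$. These additions, together with $t$ copies of $P$, have capacity $R$ and cost $k(1+\delta)f$.

The output on $I_t$ thus costs less than $(k+1)f$. It omits $B$ and has at most $k$ copies of $P$ and $Q$ together. Suppose it has $s$ copies of $P$. If $s<t$, its capacity apart from the free facility is at most $R-(t-s)u$. If $s>t$, this capacity is at most
$$su+(k-s)(u+\eta)+t\eta=R-(s-t)\eta.$$
Feasibility forces $s=t$. The $k+2$ instances agree through the last copy of $P$ and require $k+2$ different partial solutions there, a contradiction. □

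**Theorem 4.** *For two clients and arbitrary shipping costs, no fixed-order algorithm of constant width has a bounded ratio.*

**Proof.** Suppose that one does, and let both demands be $K^6$. For $0\le t\le w$, type $B_t$ has opening cost $\beta^t$, capacity $K^4$, and shipping costs $(0,\beta^{-t})$. Type $E$ has opening cost $K^{-2}$, capacity 1, and shipping costs $(0,0)$. By Lemma 2, every $B_t$ precedes $E$.

Instance $I_t$ has one copy of each of $B_0,\dots,B_w$ and $K^2-\beta^{2t}$ copies of $E$. It also has two free facilities: one of capacity $K^6$ with shipping costs $(0,\beta)$, and one of capacity $K^6-K^2$ with shipping costs $(0,0)$. Using these, $B_t$, and all copies of $E$ gives $\mathrm{OPT}\le3\beta^t$.

A solution that opens some $B_s$ with $s>t$ costs at least $\beta^{t+1}$. So does one that opens no $B_s$ with $s\geq t$, since client 2 then receives at least $\beta^{2t}$ units at a unit cost of at least $\beta^{1-t}$. As $\beta>3\alpha$, the largest index opened on $I_t$ is exactly $t$. This requires $w+1$ partial solutions once $B_0,\dots,B_w$ have been seen. □

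## 3. Lower bounds for the metric problem

In this section, we force an algorithm to decide at many distant places whether to open an expensive reserve, before it learns whether a cheaper alternative exists. We use two gadgets in which small and big facilities exchange roles, so that no order can avoid both. Throughout, $w\ge2$.

### 3.1. Notation and concepts

Fix an integer $q\ge2$ and give every client demand $q^2$. Our instances are subsets of a *catalog* that contains the following facilities at the location of each client:

- one *big* facility, of opening cost 1 and capacity $q^2$;
- $q^2$ *small* facilities, each of opening cost $1/q$ and capacity 1;
- two free facilities, of capacities $q^2$ and $q^2-1$.

An *arc* is an ordered pair $(a,b)$ of clients with $d(a,b)=1$, and $b$ is its *head*. A set of arcs is *separated* if the endpoints of different arcs are at distance at least $q$.

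**Definition 5.** There are two kinds of *gadget* on an arc $(a,b)$.

- A *light* gadget has weight 1. Its *reserve* is the big facility at $a$, and its *bargain* is one specified small facility at $b$. It also contains the free facility of capacity $q^2-1$ at $b$.
- A *heavy* gadget has weight $q$. Its reserve consists of all the small facilities at $b$, and its bargain is the big facility at $b$.

Let $\mathcal G$ be a family of gadgets on separated arcs, and let $Z\subseteq\mathcal G$. The instance $I(\mathcal G,Z)$ contains the facilities of all these gadgets, except for the bargains of those in $Z$. Every client that is not the head of a gadget's arc has its free facility of capacity $q^2$.

In a gadget of weight $\omega$, the head can be served at cost $\omega/q$ using the bargain, or at cost at most $2\omega$ using the reserve.

A *cut* in the order of a pass divides the catalog into *early* and *late* facilities. A gadget is *exposed* if its bargain is late and at least half of its reserve facilities are early. An arc $(a,b)$ is *crossing* if the big facility at $a$ is early and the one at $b$ is late.

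We use the Chernoff bound $\Pr[Y\le\mu/2]\le e^{-\mu/8}$ for a binomial variable $Y$ of mean $\mu$.

**Lemma 6.** *Consider a multi-order algorithm of width $w$ and a family $\mathcal G$ as above, of total weight $W$. Suppose that each pass has a cut and a set $\mathcal E\subseteq\mathcal G$ of exposed gadgets, of a common weight $\omega$, such that*
$$|\mathcal E|\ge16q\ln(4w)\qquad\text{and}\qquad\omega|\mathcal E|\ge\epsilon W.$$
*Put each gadget in $Z$ independently with probability $1/q$. Then, with probability at least $1/2$, the output on $I(\mathcal G,Z)$ costs at least $(\epsilon q/192)\,\mathrm{OPT}$.*

**Proof.** Fix a pass, with its cut and its set $\mathcal E$. For a feasible solution $S$, let $X$ be the set of gadgets in $\mathcal E$ in which $S$ opens at least half of the early reserve facilities. Say that the gadgets in $(Z\cap\mathcal E)\setminus X$ *fail*. We claim that the cost of $S$ is at least
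$$\frac\omega4\Big(|X|+q\,|(Z\cap\mathcal E)\setminus X|\Big).\tag{1}$$

Each gadget in $X$ contributes opening cost at least $\omega/4$. To bound the shipping cost, let $H$ be the set of heads of failing gadgets, and let $\kappa(v)$ be the open capacity at $v$. The function $\phi(v)=\max(0,q-d(v,H))$ is nonnegative and 1-Lipschitz. Shipping a unit from $v'$ to $v$ costs at least $\phi(v)-\phi(v')$, so the shipping cost is at least
$$\sum_{v\in V}\phi(v)\big(q^2-\kappa(v)\big).$$
Open capacity exceeds demand only at endpoints of gadgets that do not fail, and $\phi$ vanishes there by separation. At a point of $H$ we have $\phi=q$, and the shortfall is at least 1 for a light gadget and at least $q^2/4$ for a heavy one. Both are at least $\omega/4$, which proves (1).

Now condition on $Z\setminus\mathcal E$. The bargains of $\mathcal E$ are late, so this determines the early facilities of the instance, and hence the list at the cut. Each member of that list determines the set $X$ for all its extensions.

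If $|X|\ge|\mathcal E|/2$, then (1) is at least $\omega|\mathcal E|/8$. Otherwise, the number of failing gadgets is binomial with mean at least $|\mathcal E|/(2q)\geq 8\ln(4w)$. Except with probability $1/(4w)$, this number is at least $|\mathcal E|/(4q)$, and then (1) is at least $\omega|\mathcal E|/16$.

A union bound over the lists of all passes shows that the output costs at least $\epsilon W/16$ with probability at least $3/4$. On the other hand, $\mathrm E[\mathrm{OPT}]\le3W/q$, so $\mathrm{OPT}\le12W/q$ with probability at least $3/4$. □

### 3.2. The lower bounds

There is a constant $\gamma>0$ such that, for every even $N\ge4$, some simple 3-regular graph on $N$ vertices has at least $\gamma|A|$ edges leaving every vertex set $A$ with $|A|\le N/2$ [5]. We call such a graph an *expander*.

In each construction we take $q$ as large as $m$ permits. If $q=2$ does not fit, the bound follows from the fact that every ratio is at least 1. Any unused clients are placed on a pendant path, or anywhere in the plane, and have their own free facilities.

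**Theorem 7.** *Every fixed-order algorithm of width $w$ for the metric problem with $m$ clients has ratio $\Omega(\sqrt{m/\log w})$. In the Euclidean plane, its ratio is $\Omega((m/\log^2w)^{1/3})$.*

**Proof.** Let $g=\lceil32q\ln(4w)\rceil$. It suffices to find a cut with $g$ separated crossing arcs. Indeed, let $(a,b)$ be crossing. If some small facility at $b$ is late, then the light gadget with that bargain is exposed. Otherwise the heavy gadget is exposed. Taking $\mathcal G$ to consist of the gadgets of the more frequent kind, Lemma 6 with $\epsilon=1$ gives ratio at least $q/192$.

For the first bound, take an expander on $N$ vertices, where $N$ is the least even integer that is at least $10g/\gamma$. Replace each edge by a path of $q$ unit edges. The clients are the $O(Nq)=O(q^2\log w)$ vertices of the resulting graph, under the shortest-path metric.

Cut the order so that exactly half of the $N$ original vertices have an early big facility. At least $\gamma N/2$ original edges join the two halves. Each edge meets at most four others, so these edges include a matching of size at least $g$. Each of the corresponding paths contains a crossing arc. A route between two of these paths must traverse a whole subdivided edge, so the arcs are separated.

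For the second bound, let $N=2g$. The clients are the integer points of $[0,(N-1)q]^2$ with at least one coordinate divisible by $q$. There are $O(N^2q)=O(q^3\log^2w)$ of them, lying on $N$ horizontal and $N$ vertical lines. Cut the order so that exactly half of the $N^2$ intersections have an early big facility. Call a line *mixed* if it has intersections in both halves.

If fewer than $N/2$ horizontal lines are mixed, then each half contains all the intersections of some horizontal line, and every vertical line is mixed. In either case, there are $g$ parallel mixed lines. Each contains a crossing arc, and these arcs are separated. □

**Theorem 8.** *Every multi-order algorithm of width $w$ for the metric problem with $m$ clients, deterministic or randomized, has ratio $\Omega(\log(m/\log w))$.*

**Proof.** Use the shortest-path metric of an expander on $N\in\{m-1,m\}$ vertices. Let $g=\lceil3072\,q^2\ln(4w)/\gamma\rceil$, and take the largest $q$ with
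$$12\cdot2^qg\le\gamma N/8.$$
Then $q=\Omega(\log(m/\log w))$.

Sample $g$ gadgets independently, as follows. Choose one of the $3N$ arcs of the expander uniformly. With probability $1/q$ take its heavy gadget, and otherwise take its light gadget with a uniformly random bargain. Keep a sample in $\mathcal G$ if its arc is separated from the arc of each earlier sample. Fewer than $2^{q+1}$ vertices are within distance $q-1$ of a given arc, and each vertex lies on six arcs. Thus at most $\gamma N/8$ arcs are ever blocked by earlier samples.

Fix a deterministic algorithm and one of its passes. Cut the order so that half of the $N$ vertices have an early big facility. There are then at least $\gamma N/2$ crossing arcs, so one of the following cases holds.

1. For at least $\gamma N/4$ crossing arcs, at least half of the small facilities at the head are late. In this case let $\omega=1$.
2. For at least $\gamma N/4$ crossing arcs, at least half of the small facilities at the head are early. In this case let $\omega=q$.

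Whatever the earlier samples were, the next arc is unblocked and of the stated kind with probability at least $\gamma/24$. It then receives an exposed gadget of weight $\omega$ with probability at least $1/(4\omega)$. The number of such gadgets in $\mathcal G$ therefore stochastically dominates a binomial variable of mean
$$\mu=\frac{\gamma g}{96\omega}\ge32q\ln(4w),$$
and it is at least $\mu/2$ except with probability $1/(4w)$.

There are at most $w$ passes. Also $\mathrm E[W]\le2g$, so $W\le8g$ with probability at least $3/4$. With probability at least $1/2$, then, Lemma 6 applies with $\epsilon=\gamma/1536$. The expected ratio on $I(\mathcal G,Z)$ is thus $\Omega(q)$. The distribution of instances does not depend on the algorithm, so averaging gives the same bound for randomized algorithms. □

Theorem 8 also limits the enumeration that yields the approximation scheme in [9]. Suppose that an algorithm tries every choice of fewer than $k$ facilities, and runs for each a pass of constant width whose order may depend on the choice. Our catalog has at most $m^2$ facilities, so a multi-order algorithm of width $m^{O(k)}$ does at least as well on our instances. A constant ratio therefore requires $k=\Omega(m/\log m)$.

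## 4. Generalization of the greedy algorithm to many demands

We now show that both bounds for general metrics are attained.

**Theorem 9.** *Consider metric instances with $m\geq2$ clients in which all opening costs, capacities, demands and distances are integers bounded by a known $U\geq2$. For every integer $k$ with $1\le k\le m$, width $2^{O(k+\log^2m)}\log^2U$ suffices for*

1. *a fixed-order algorithm of ratio $O(\sqrt{m/k})$;*
2. *a randomized fixed-order algorithm, and a deterministic multi-order algorithm, of ratio $O(1+\log(m/k))$.*

After opening costs and distances are multiplied by $q$, the graph instances of Section 3 have integer data at most $m^2$. For $U\geq m^2$, taking $k=\Theta(\log w)$ thus gives the tight bounds stated in the introduction.

### 4.1. Hierarchies of clients

**Definition 10.** A *hierarchy* is a rooted tree whose leaves are the clients. We identify a node with the set of leaves below it. Each node $C$ has a *height* $h(C)\ge\operatorname{diam}(C)$; heights are zero at the leaves and nondecreasing toward the root. Every node other than the root is either *marked* or *plain*. For clients $a$ and $b$, let $\lambda(a,b)$ be the largest height of the parent of a plain node that contains exactly one of them, or zero if there is no such node.

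Our algorithm will pay for each marked node in opening cost, and for $\lambda$ in shipping cost. The next two lemmas balance these expenses.

**Lemma 11.** *Let $T\subseteq V$ be nonempty, let $\Delta\ge1$, and let $r_j=2^jr_0>0$ for $j\in\mathbb Z$. There are nested partitions $\mathcal P_j$ of $T$, running from singletons to $\{T\}$, such that each $C\in\mathcal P_j$ has diameter at most $4\Delta r_j$. Moreover, at most $4|T|/\Delta$ pairs $(C,j)$ with $C\in\mathcal P_j$ are* crowded, *meaning that $d(C,T\setminus C)\le r_j$.*

**Proof.** Fix a minimum spanning tree of $T$, and let $M_j$ be the forest of its edges of length at most $r_j$. Different components of $M_j$ are more than $r_j$ apart. While $M_j$ has no edges, let each point be the center of its own part.

At each later level $j$, retain a maximal subset of the previous centers in which any two centers in the same component of $M_j$ are more than $\Delta r_j$ apart. Merge the part of each other center into that of a retained center that lies in its component and within distance $\Delta r_j$. By induction, each part lies in one component and within $2\Delta r_j$ of its center.

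A component with one center is a single part, which is not crowded. Consider a component with $s\ge2$ centers. A closed walk that uses each of its edges twice visits all the centers, so $s\Delta r_j$ is at most twice the length of the component. Summing over the tree edges $e$, the number of crowded pairs is at most
$$\frac2\Delta\sum_e\ \sum_{j:\,r_j\ge|e|}\frac{|e|}{r_j}\le\frac{4|T|}\Delta.\qquad\square$$

**Lemma 12.** *(a) For every $\Delta\ge1$, there is a hierarchy with at most $4m/\Delta$ marked nodes and $\lambda(a,b)\le8\Delta\,d(a,b)$ for all $a,b$.*

*(b) For every integer $1\le k\le m$, there is a random hierarchy with at most $4k$ marked nodes and $\mathrm E[\lambda(a,b)]=O(1+\log(m/k))\,d(a,b)$ for all $a,b$.*

**Proof.** In both constructions, we keep the levels from a partition into singletons up to $\{V\}$, and reset the heights of the leaves to zero.

For (a), apply Lemma 11 to $V$. Give the parts at level $j$ height $4\Delta r_j$, and mark the crowded ones. If a plain node at level $j$ separates $a$ from $b$, then $d(a,b)>r_j$, and the parent of this node has height $8\Delta r_j$.

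For (b), we modify the construction of [10]. Choose a uniformly random permutation of $V$, and let $T$ consist of its first $k$ points. Independently choose $\xi$ uniformly from $[0,1)$, and put $r_j=2^{j+\xi}$. The *label* of $v$ at level $j$ is $\star$ if $d(v,T)\le r_j$. Otherwise it is the first point in the permutation within distance $r_j$ of $v$.

Group the points not labeled $\star$ at level $j$ according to their labels at all levels $j'\geq j$. These groups are plain nodes of diameter at most $2r_j$. If the points of a group have label $\star$ at level $j+1$, give them a common *anchor* in $T$ that is within $r_{j+1}$ of one of them. Each point of $T$ is its own anchor. A point labeled $\star$ at level $j$ is then within $2r_j$ of its anchor.

Apply Lemma 11 to $T$ with $\Delta=1$ and radii $6r_j$. Group the points labeled $\star$ at level $j$ by the part of $\mathcal P_j$ that contains their anchors, and mark a group if that part is crowded. The resulting partitions of $V$ are nested, and at most $4k$ nodes are marked. Every group at level $j$ has diameter at most $28r_j$, which we take as its height.

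Suppose that a plain node at level $j$ separates $a$ from $b$, although their labels agree at all levels $j'\geq j$. Then both are labeled $\star$ at level $j$ and their anchors are more than $6r_j$ apart, so $d(a,b)>2r_j$. Consequently, if $J$ is the set of levels at which their labels differ,
$$\lambda(a,b)\le28\,d(a,b)+56\sum_{j\in J}r_j.$$

For fixed $0\le x\le y$, the expected sum of the radii in $[x,y)$ is $(y-x)/\ln2$. If exactly one of the two labels at level $j$ is $\star$, then $r_j$ lies between $d(a,T)$ and $d(b,T)$. Such levels contribute at most $d(a,b)/\ln2$ in expectation.

For any other $j\in J$, let $z$ be the first point in the permutation within $r_j$ of $\{a,b\}$. Then $r_j$ lies between $d(a,z)$ and $d(b,z)$. If $z$ is the $s$th closest point to $\{a,b\}$, with ties broken in a fixed way, then it comes first among the $s$ closest points and none of these is in $T$. This event is independent of $\xi$ and has probability at most $(1-k/m)^s/s$. These probabilities sum to at most $\ln(m/k)$, so such levels contribute at most $\ln(m/k)\,d(a,b)/\ln2$. □

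### 4.2. The algorithm

Fix a hierarchy with $N$ marked nodes. We first make it binary without increasing $\lambda$. Cap all heights at $U$. Contract each chain of nodes representing the same set, keeping the height of the lowest and the status of the highest. Below a node with more than two children, first join its plain children using new plain nodes, and then join what remains using new marked nodes, all at the height of that node. The tree now has $2m-1$ nodes, of which at most $2N$ are marked. Let $\ell(C)$ be the height of the parent of $C$ minus $h(C)$.

The *home* of a facility is a client nearest to it, with ties broken in a fixed way. The *local cost* of open facilities with loads $\sigma_i$ is the cost of opening them and shipping these loads to their homes. Fix an optimal solution. Let $L_a$ be the local cost of its facilities with home $a$, and let $y_{ab}$ be the amount that they send to $b$. Put
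$$s^*(a)=\sum_by_{ab},\qquad\Lambda=\sum_{a,b}y_{ab}\lambda(a,b).$$
A facility $i$ with home $a$ satisfies $d(i,a)\le d(i,b)$ and $d(a,b)\le2d(i,b)$. Hence
$$\sum_aL_a\le\mathrm{OPT},\qquad\sum_{a,b}y_{ab}\,d(a,b)\le2\,\mathrm{OPT}.\tag{2}$$

For supplies $s(a)\ge0$ located at the clients, write $s(C)$ and $D(C)$ for the total supply and demand in $C$. Define the *penalty*
$$\pi(s)=\sum_{C\text{ plain}}\ell(C)\,\big(D(C)-s(C)\big)^+,$$
which is nonincreasing in $s$. We have $D(C)-s^*(C)\le\sum_{a\notin C,\,b\in C}y_{ab}$. The plain nodes that contain $b$ but not $a$ lie on one path to the root, and their values of $\ell$ sum to at most $\lambda(a,b)$. Thus $\pi(s^*)\le\Lambda$.

**Lemma 13.** *Suppose that $s(C)\ge s^*(C)$ for the root and for every marked node $C$. Then the demands can be met from the supplies $s$ at shipping cost at most $2\,\mathrm{OPT}+\Lambda+\pi(s)$.*

**Proof.** For each pair $(a,b)$, post a request for $y_{ab}$ units at the highest node that contains $a$ and has height at most $\lambda(a,b)$. Let $Q(C)$ be the total amount requested at or below $C$. Clearly $Q(C)\le s^*(C)$. If $C$ is plain and the request of $(a,b)$ is counted in $Q(C)$, then the parent of $C$ has height greater than $\lambda(a,b)$, and so $b\in C$. Hence $Q(C)\le D(C)$ for plain $C$.

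Process the tree from the leaves upward. At each node, fill as much of the outstanding requests as possible from unused supply in that node. The amount passed from $C$ to its parent is $(Q(C)-s(C))^+$. This is zero if $C$ is marked and at most $(D(C)-s(C))^+$ if $C$ is plain. Nothing remains unfilled at the root.

A unit requested by $(a,b)$ and filled at $C$ can be shipped to $b$ at cost at most $h(C)+d(a,b)$. Here $h(C)$ is at most $\lambda(a,b)$ plus the values of $\ell$ at the nodes from which the unit was passed upward. Summing over all units and using (2) gives the bound. □

We obtain the supplies by the following *local rule*, a budgeted form of the algorithm of [9]. Given a client $a$ and a budget $B$, scan the facilities with home $a$ by nondecreasing $\rho_i=f_i/u_i+d(i,a)$, skipping those with $f_i>B$. Give each the largest load $\sigma_i\le u_i$ that keeps $\sum\rho_i\sigma_i\le B$, and open it if this load is positive.

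At most one open facility is partly loaded, so the local cost is at most $2B$. The rule solves a fractional knapsack problem, for which the loads of the optimal solution are feasible when $B\ge L_a$. In that case it supplies at least $s^*(a)$.

Two procedures choose the budgets. The first keeps the penalty small, and the second provides enough supply in the marked nodes. List the clients in depth-first order, always visiting first a child with the most leaves.

*Procedure* $\mathrm A(\theta)$. A *plan* for a node $C$ gives each $a\in C$ a budget $t_a\theta$, where $t_a$ is a nonnegative integer. Through the local rule, it determines open facilities and supplies $s$. Its *size* is
$$\sum_{a\in C}t_a+\sum_{C'\subseteq C,\ C'\text{ plain}}\big\lceil\ell(C')(D(C')-s(C'))^+/\theta\big\rceil.$$
For each $t=0,\dots,4m$, the *table* of $C$ keeps one candidate plan of largest total supply among those of size at most $t$, if there is any. At a leaf, the candidates are the plans with $t_a\le4m$. At any other node, they are the combinations of one plan from the table of each child.

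While the facilities with home $a$ are scanned, the earlier clients form at most $\log_2m$ completed subtrees, because a child visited second has at most half the leaves of its parent. The procedure holds the sets opened by all combinations of one tabled plan for each of these subtrees and one value $t_a\le4m$. Later tables only select among such combinations. This is therefore a pass of width at most $(4m+1)^{1+\log_2m}$.

*Procedure* $\mathrm B(\theta,z_1,\dots,z_k)$. The marked nodes are intervals in the list of clients. Their boundaries split the list into $p\le4N+1$ *segments*, which we divide in advance into $k$ classes of at most $\lceil p/k\rceil$ segments each. A segment in class $j$ receives the allowance $B=z_j\theta$.

Within a segment, build tables as above, adding its clients one at a time. Use the budget unit $B/m$, omit the penalty terms, and keep sizes up to $2m$. At the end of the segment, retain only the plan for $t=2m$. This is a pass of width at most $(2m+1)^2$.

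> **Algorithm 1**
>
> 1. Order the facilities by the position of their homes in the list, and then by $\rho_i$.
> 2. Run $\mathrm A(\theta)$ for every power of two $\theta\in[1/m,\,6mU^2]$.
> 3. In the same scan, run $\mathrm B(\theta,z_1,\dots,z_k)$ for every such $\theta$ and all positive integers $z_j$ with $\sum_jz_j\le2k$.
> 4. Hold every union of a set held in Step 2 and a set held in Step 3. Also hold the set of all free facilities seen so far.
> 5. Return the cheapest set held at the end.

**Proof of Theorem 9.** There are $O(\log(mU))$ values of $\theta$ and $\binom{2k}k\le4^k$ vectors $z$, so Algorithm 1 is a pass of the stated width. We show that its output costs
$$O\big(\Lambda+(1+N/k)\,\mathrm{OPT}\big).\tag{3}$$
If $\mathrm{OPT}=0$, then the set of free facilities is optimal. Otherwise, integrality of transportation problems gives $1\le\mathrm{OPT}\le2mU^2$. Also $\Lambda\le mU^2$. Hence the values of $\theta$ chosen below are among those tried.

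For Procedure A, take $\mathrm{OPT}+\Lambda\le m\theta<2(\mathrm{OPT}+\Lambda)$. The comparison plan $t_a=\lceil L_a/\theta\rceil$ supplies at least $s^*(a)$ at each client. Its size is therefore at most $(\mathrm{OPT}+\Lambda)/\theta+3m\le4m$.

By induction, the table of each node contains a plan whose size is no larger, and whose total supply is no smaller, than those of the comparison plan on that node. Indeed, combining such plans for the two children gives no smaller a supply at the parent, and hence no larger a penalty term there. The root table thus contains a plan whose budgets and penalty sum to at most $4m\theta\le8(\mathrm{OPT}+\Lambda)$.

For Procedure B, take $\mathrm{OPT}\le k\theta<2\,\mathrm{OPT}$. Let $z_j$ be the least integer such that $z_j\theta$ exceeds the sum of $L_a$ over the clients in the segments of class $j$. By (2), $\sum_jz_j\le2k$. In a segment with allowance $B$, the comparison plan $t_a=\lceil mL_a/B\rceil$ has size at most $2m$.

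The same induction shows that the retained plan supplies at least as much in this segment as $s^*$ does. The root and all marked nodes are unions of segments, so these supplies satisfy the hypothesis of Lemma 13. The budgets in a segment sum to at most $2B$, and hence all budgets sum to at most $4k\theta\lceil p/k\rceil\le8\lceil p/k\rceil\,\mathrm{OPT}$.

Algorithm 1 holds the union of the sets opened by these two plans. At each client, use the loads of the plan that supplies more there. Opening the union and bringing these loads to their homes costs at most twice the sum of all budgets. The resulting supplies dominate those of both plans, so Lemma 13 gives (3).

For the first part of the theorem, use Lemma 12(a) with $\Delta=\sqrt{m/k}$. Then $N/k\le4\Delta$, and (2) gives $\Lambda\le16\Delta\,\mathrm{OPT}$.

For the second part, use Lemma 12(b). Then $N/k\le4$ and $\mathrm E[\Lambda]=O(1+\log(m/k))\,\mathrm{OPT}$, which gives the randomized algorithm. By Carathéodory's theorem, the vector $(\mathrm E[\lambda(a,b)])_{a,b}$ is a convex combination of the vectors of at most $\binom m2+1$ of these hierarchies. They can be chosen from the clients alone, and on every instance one of them has $\Lambda\le\mathrm E[\Lambda]$. Running one pass for each gives the deterministic multi-order algorithm. □
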